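# Optimal Regret Rates for Offline Reinforcement Learning from Pointwise Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret that can be guaranteed in a discounted Markov decision process (MDP) from an estimate of $Q^*$ with pointwise error $a_n$. Hu, Kallus, and Uehara state that, with sub-Gaussian errors and a margin condition of exponent $\alpha$ holding uniformly over policies, the greedy policy has regret $O(a_n^{1+\alpha})$. We show that this fails in general, determine the exact rates, and weaken both hypotheses. First, a simple randomized policy attains regret of order $(a_n^2\log\log(1/a_n))^{(1+\alpha)/2}$, even if the margin condition holds only for optimal policies. No rule for turning the estimate into a policy does better, in either the rate or the leading dependence on the horizon. The greedy policy pays $\log$ in place of $\log\log$. Second, in linear MDPs, and whenever optimal actions are unique, we obtain the rate $a_n^{1+\alpha}$ itself from finitely many moments and a margin for optimal policies only. Third, under low-order moment bounds such as pointwise mean squared error, we find the optimal exponent and show that the greedy policy misses it by a polynomial factor.

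## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged transitions, without further interaction with the environment. Value-based methods such as fitted $Q$-iteration (FQI) do this in two steps: they estimate the optimal quality function $Q^*$, and then they act on the estimate. Regret can vanish faster than the estimation error, since an error matters only where two actions are nearly equally good.

The main theorem of Hu, Kallus, and Uehara (2025), henceforth HKU, quantifies this for an arbitrary estimator. It assumes sub-Gaussian error of scale $a_n$ at each fixed state and action, together with a margin condition of exponent $\alpha$ under every policy the method might output. It concludes that the greedy policy has regret $O(a_n^{1+\alpha})$, as in plug-in classification (Audibert and Tsybakov, 2007). A classifier, however, is tested on points independent of its training data. A policy chooses its own test points, and it can steer itself to states where its estimate is wrong. We give an example in which this breaks the stated bound.

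In this paper, we determine what a pointwise guarantee does imply. For discount factor $\gamma$ and $K$ actions, let $\kappa=\log(1/\gamma)/\log K$. We obtain the following worst-case rates, each with matching upper and lower bounds.

| Pointwise guarantee | Greedy policy | Best possible rule |
|---|---|---|
| Sub-Gaussian | $\big(\kappa^{-1}a_n^2\log\frac1{a_n}\big)^{(1+\alpha)/2}$ | $\big(a_n^2\log\log\frac1{a_n}\big)^{(1+\alpha)/2}$ |
| $p$-th moment, $p\kappa<1$ | $a_n^{p\kappa}$ | $a_n^{p(1+\alpha)/(p+1+\alpha-p\kappa)}$ |

The last column is attained by a policy that treats small estimated gaps as ties, and it requires the margin condition only for optimal policies. We also give a structural condition, met by all linear MDPs and all MDPs with unique optimal actions, under which the greedy policy attains exactly $a_n^{1+\alpha}$. There too the margin is needed only for optimal policies, and finitely many moments suffice. Our proofs combine margin arguments with ideas from adaptive data analysis: they track how much a trajectory reveals about the data.

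### 1.1 Set Up

The MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of finite size $K\ge2$, a bounded mean reward $r$, a transition kernel $P$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. We write $\mathbb P^\pi,\mathbb E^\pi$ for the law of the trajectory under a policy $\pi$, and $V^\pi$ for its expected discounted reward. Its occupancy distribution is $d^\pi=(1-\gamma)\sum_t\gamma^t\mathbb P^\pi(s_t\in\cdot)$.

Define the gap and the margin by
$$
g(s,a)=V^*(s)-Q^*(s,a),\qquad \Delta(s)=\min\{g(s,a):g(s,a)>0\},
$$
with $\min\emptyset=\infty$. Let $B$ be an upper bound on $g$. The performance difference lemma (Kakade and Langford, 2002) states that
$$
V^*-V^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tg(s_t,a_t).\tag{1}
$$
Let $\Pi_{\rm all}$ be the class of deterministic stationary policies, and let $\Pi^*$ contain those with $g(s,\pi(s))=0$ for all $s$.

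**Notation.** We set
$$
H=\frac1{1-\gamma},\qquad \kappa=\frac{\log(1/\gamma)}{\log K},\qquad \lambda=\frac{\min\{1,\kappa\}}2.
$$
For $\gamma\ge1/2$, both $1/\kappa$ and $1/\lambda$ are of order $H\log K$. We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$.

### 1.2 The Policy Extraction Problem

An offline dataset $\mathcal D$ yields an estimate $\hat f$ of $Q^*$, jointly measurable in the data and the state. An *instance* is an MDP together with such an estimate. An *extraction rule* maps $\hat f$ to a policy $\hat\pi$, which may be randomized and may depend on past states and actions. Its regret is
$$
R(\hat\pi)=\mathbb E_{\mathcal D}[V^*-V^{\hat\pi}].
$$
The usual rule is the greedy policy $\pi_{\hat f}(s)\in\arg\max_a\hat f(s,a)$, with any measurable tie-breaking.

Only comparisons between actions matter, so we measure error by
$$
\xi(s)=\max_{a,a'}\big|(\hat f-Q^*)(s,a)-(\hat f-Q^*)(s,a')\big|,\qquad \psi(z)=\sup_s\mathbb P_{\mathcal D}(\xi(s)>z).
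$$
The supremum is outside the probability. The estimated gap $\hat g(s,a)=\max_{a'}\hat f(s,a')-\hat f(s,a)$ satisfies
$$
|\hat g(s,a)-g(s,a)|\le\xi(s).\tag{2}
$$

### 1.3 Tolerant Policies

For $\tau>0$, define the *tolerant policy* by
$$
\hat\pi_\tau(a\mid s)\ \propto\ w(\hat g(s,a)),\qquad w(x)=\min\{1,(2-x/\tau)_+\}.
$$
Actions within $\tau$ of the estimated best receive equal weight, and actions at least $2\tau$ below it receive none. The rule requires no additional data and no knowledge of $P$.

### 1.4 A Simple Example Contradicts the Existing Bound

Consider a $K$-ary tree of depth $T$. Its states are the words of length at most $T$ over $\mathcal A=\{1,\dots,K\}$, and playing an action appends it to the word. Leaves lead to an absorbing state with zero reward. The process starts at the root with probability $\mu_0$, and otherwise in the absorbing state. At a leaf, action $1$ pays $0$ and the others pay $-\delta$. All other rewards are zero, so $Q^*=r$.

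Let the data determine a uniformly random leaf $\omega$, and let $\hat f=Q^*$ except along the path to $\omega$. At each internal node of that path, add $a_n/2$ to the action that continues the path. At the leaf, set $\hat f(\omega,1)=-2\delta$. Then:

- At any fixed pair $(s,a)$, the error exceeds $a_n/2$ with probability at most $K^{-T}$, and in that case it equals $2\delta$.
- Every policy gives occupancy $\mu_0\gamma^T/H$ to the states that have a suboptimal action.
- From the root, the greedy policy always walks to $\omega$ and errs there. Its regret is $\mu_0\gamma^T\delta$.

Fix $\alpha,\delta_0>0$ and choose
$$
\delta=a_n\sqrt{\frac{\alpha\log(1/a_n)}{8\kappa}},\qquad T=\Big\lceil\frac{4\delta^2}{a_n^2\log K}\Big\rceil,\qquad \mu_0=\gamma^{-T}H(\delta/\delta_0)^\alpha .
$$
Since $\gamma^T\ge\gamma\exp(-4\kappa\delta^2/a_n^2)=\gamma a_n^{\alpha/2}$, we have $\mu_0\le1$ for small $a_n$. The hypotheses of HKU, which are Conditions 1 and 2 below, hold with $\Pi=\Pi_{\rm all}$ and $C=1$. Yet
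$$
R(\pi_{\hat f})=\frac H{\delta_0^\alpha}\Big(\frac{\alpha\, a_n^2\log(1/a_n)}{8\kappa}\Big)^{(1+\alpha)/2}.\tag{3}
$$

This contradicts their Theorem 1 and Corollary 2 (we use the arXiv numbering). Their proof bounds $\mathbb E_{\mathcal D}\mathbb E_{s\sim d^{\hat\pi}}$ by $\sup_\pi\mathbb E_{\mathcal D}\mathbb E_{s\sim d^\pi}$, which is not valid when the integrand also depends on the data. The rate in $n$ that they obtain for linear FQI is unaffected, because they prove a uniform error bound for that estimator.

## 2 Fast Rates for Tolerant Policies

We begin with the two conditions of HKU.

**Condition 1 (Margin).** For a class $\Pi\subseteq\Pi_{\rm all}$ and constants $\alpha,\delta_0\in(0,\infty)$,
$$
\sup_{\pi\in\Pi}d^\pi(\Delta\le\delta)\le m(\delta):=(\delta/\delta_0)^\alpha\qquad\text{for all }\delta>0.
$$

**Condition 2 (Pointwise error bound).** For some $C\ge1$, every $(s,a)$, and every $z\ge a_n$,
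$$
\mathbb P_{\mathcal D}\big(|\hat f(s,a)-Q^*(s,a)|\ge z\big)\le C\exp(-z^2/a_n^2).
$$

Increasing $B$ if necessary, we assume $B\ge\delta_0$. HKU require $\Pi$ to contain the learned policy. We also allow $\Pi=\Pi^*$, which places no restriction on the margin at states reachable only through a mistake. In this section,
$$
k=1\ \text{ if }\Pi=\Pi_{\rm all},\qquad k=2\ \text{ if }\Pi=\Pi^*.
$$

Our first result holds for an arbitrary error tail.

**Theorem 1.** *Suppose Condition 1 holds with $\Pi\in\{\Pi_{\rm all},\Pi^*\}$. For all $\tau>0$ and $y\ge4\tau$,*
$$
\begin{aligned}
R(\hat\pi_\tau)\le{}&4H^k\tau\, m(4\tau)+8H^2m(3\tau)\int_\tau^\infty\psi(z)^\lambda\,dz\\
&+H^3\psi(\tau)\,y\,m(y)\Big(2+\alpha\log_+\frac{\delta_0}y\Big)+2BH^2\psi(y/2)^\lambda .
\end{aligned}
$$

The tolerant policy follows a fixed optimal policy until it meets either a small margin or an error larger than $\tau$. Until then, its actions reveal nothing about the data. The first two terms account for what follows a small margin, and the last two for what follows a large error. The third term is a *product* of $\psi(\tau)$ and a margin probability. For this reason $\psi(\tau)$ need only be polylogarithmically small in $a_n$.

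**Corollary 2.** *Suppose in addition that Condition 2 holds and $a_n\le B/3$. Set*
$$
\ell_n=\frac{3+\alpha}2\log\Big((1+\alpha)\log\frac B{a_n}\Big)+\log(KC)+\frac{1+\log H}{\lambda},\qquad \tau=2a_n\sqrt{\ell_n}.
$$
*Then*
$$
R(\hat\pi_\tau)\le\frac{5H^k}{\delta_0^\alpha}\big(8a_n\sqrt{\ell_n}\big)^{1+\alpha}.
$$

The corollary assumes no coverage, no uniform convergence, and no structure on the state space. Assuming the margin only for optimal policies costs one factor of $H$ and nothing in the exponent.

A strict gap, which is the case $\alpha=\infty$ of HKU, gives exponential decay.

**Corollary 3.** *Suppose $d^\pi(\Delta<\delta_0)=0$ for all $\pi\in\Pi^*$, Condition 2 holds, and $a_n\le\delta_0/6$. With $\tau=\delta_0/3$,*
$$
R(\hat\pi_\tau)\le BH^2KC\exp\big(-\delta_0^2/(6a_n)^2\big).
$$

This exponent does not involve the horizon. In contrast, take the tree of Section 1.4 with $\delta=\delta_0$, $\mu_0=1$, and the same formula for $T$. There the greedy policy has regret at least $\gamma\delta_0\exp(-4\kappa\delta_0^2/a_n^2)$, whose exponent tends to zero as $\gamma\to1$.

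### 2.1 The Rate Cannot Be Improved

We next show that the iterated logarithm and the power of $H$ are both necessary.

**Theorem 4.** *Fix $\gamma,K,\alpha,\delta_0,B$ and $\Pi\in\{\Pi_{\rm all},\Pi^*\}$. For all sufficiently small $a_n$ and every extraction rule, there is a finite instance satisfying Conditions 1 and 2, with $C=1$, on which*
$$
R(\hat\pi)\ge\frac{H^k}{96\,\delta_0^\alpha}\Big(\frac{a_n}3\sqrt{\log\log\frac1{a_n}}\Big)^{1+\alpha}.
$$
*This holds even if the rule knows the transition kernel and all constants in the conditions.*

Together with Corollary 2, this shows that the minimax regret over extraction rules is, as $a_n\to0$,
$$
\frac{H^k}{\delta_0^\alpha}\Big(a_n^2\log\log\frac1{a_n}\Big)^{(1+\alpha)/2},
$$
up to a factor depending only on $\alpha$.

## 3 Fast Rates for $Q$-Greedy Policies

We now return to the greedy policy. Under the hypotheses of HKU, the tree of Section 1.4 is the worst case.

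**Theorem 5.** *Suppose Conditions 1 and 2 hold, $\pi_{\hat f}\in\Pi$ almost surely, and $a_n\le B/3$. Then*
$$
R(\pi_{\hat f})\le\frac{2H}{\delta_0^\alpha}\bigg(2a_n\sqrt{\log(KC)+\frac{1+\alpha}\lambda\log\frac B{a_n}}\bigg)^{1+\alpha}.
$$
*For $\gamma\ge1/2$ and small $a_n$, this matches (3) up to a factor depending only on $\alpha$.*

In the tree, different policies meet their small margins at disjoint sets of states. The logarithm disappears if this is ruled out, and we can then weaken the tail assumption as well.

**Condition 3 (Pointwise moment bound).** For some $p\ge1$ and every $(s,a)$, we have $\mathbb E_{\mathcal D}|\hat f(s,a)-Q^*(s,a)|^p\le a_n^p$.

**Condition 4 (Envelope).** There are a finite measure $\nu$ and a constant $N\ge1$ such that $d^\pi\le\nu$ for all $\pi\in\Pi$, and $\nu(\Delta\le\delta)\le Nm(\delta)$ for all $\delta>0$.

**Theorem 6.** *Suppose Conditions 1, 3, and 4 hold with $p>1+\alpha$, and consider either of two cases:*

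1. *$\pi_{\hat f}\in\Pi$ almost surely. Set $\Gamma=1$.*
2. *$\Pi=\Pi^*$ and $p\kappa>1$. Set $\Gamma=(1-\gamma K^{1/p})^{-1}$.*

*Then*
$$
R(\pi_{\hat f})\le\frac{2(p-1)}{p-1-\alpha}\cdot\frac{\Gamma H}{\delta_0^\alpha}\big(2(NK)^{1/p}a_n\big)^{1+\alpha}.
$$

**Corollary 7.** *Suppose Conditions 1, 2, and 4 hold. Assume either that $\pi_{\hat f}\in\Pi$ almost surely, with $k=1$, or that $\Pi=\Pi^*$, with $k=2$. Then*
$$
R(\pi_{\hat f})\le\frac{8H^k}{\delta_0^\alpha}\Big(6a_n\sqrt{2+2\alpha+\log(NKC)+2(k-1)/\kappa}\Big)^{1+\alpha}.
$$

### 3.1 The Envelope Condition in Some Examples

Condition 4 often follows from Condition 1.

**Lemma 8.** *Suppose Condition 1 holds.*

1. *If $\Pi=\Pi^*$ and the optimal action is unique at $d^{\pi^*}$-almost every state for some $\pi^*\in\Pi^*$, then Condition 4 holds with $N=1$.*
2. *If $P(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\nu_i$ for bounded functions $\phi_i$ and finite signed measures $\nu_i$, as in a linear MDP, then Condition 4 holds with $N=2(d+1)$.*

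For example, under Bellman completeness and feature coverage, Theorem 8 of HKU shows that linear FQI satisfies Condition 2 with $C=6d$ and $a_n=O(n^{-1/2})$. In a linear MDP its regret is therefore $O(n^{-(1+\alpha)/2})$ whenever the margin condition holds for the optimal policies alone.

## 4 Extension to Low-Order Moment Bounds

Many estimators come only with a bound on pointwise mean squared error. Without an envelope, the choice of extraction rule then changes the polynomial rate. The assumption $p\kappa<1$ below holds for $p=2$ whenever $\gamma>1/\sqrt2$.

**Theorem 9.** *Fix $p\ge1$ with $p\kappa<1$, and consider instances satisfying Conditions 1 and 3 with $\Pi\in\{\Pi_{\rm all},\Pi^*\}$. Let*
$$
\beta=\frac{p(1+\alpha)}{p+1+\alpha-p\kappa}.
$$
*As $a_n\to0$, with constants depending on $p,\gamma,K,\alpha,\delta_0,B$:*

1. *The greedy policy has worst-case regret $\Theta(a_n^{p\kappa})$.*
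2. *The tolerant policy with $\tau=a_n^{\beta/(1+\alpha)}$ has regret $O(a_n^\beta)$.*
3. *Every extraction rule has worst-case regret $\Omega(a_n^\beta)$.*

The greedy policy gains nothing from the margin, and its exponent vanishes as $\gamma\to1$. The optimal exponent stays above $p(1+\alpha)/(p+1+\alpha)$. For instance, take two actions, $\gamma=0.9$, $\alpha=1$, and pointwise mean squared error $1/n$. The greedy rate is then about $n^{-0.15}$, while the optimal rate is about $n^{-0.54}$.

## 5 Related Literature

**Margin conditions and fast rates.** Audibert and Tsybakov (2007) obtain the exponent $1+\alpha$ from pointwise tails in classification. In MDPs, Farahmand (2011) obtains it from uniform error bounds. HKU introduce the pointwise formulation studied here. Their Theorem 11 also treats $L_p$ error measured under the learned policy's own occupancy, a quantity that a pointwise bound does not directly control. Wang, Blanchet, and Glynn (2026) give minimax rates for continuous actions, assuming uniform error bounds and a measure that dominates every occupancy. Theorem 1 needs neither assumption. Condition 4 is related to their domination assumption and to coverability (Xie et al., 2023), but in case 2 of Theorem 6 it concerns only optimal policies.

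**Single-policy margins.** Uehara et al. (2023) and Theorem 13 of HKU combine margin conditions with single-policy coverage. The latter assumes the margin only under an optimal policy and has exponent $p\alpha/(p+\alpha)$, which is below $\alpha$. It requires accuracy only at states that policy visits. We assume pointwise accuracy at all states, as the main theorem of HKU does, and reach $1+\alpha$. The extra factor of $H$ arises as in the first-mistake analysis of imitation learning (Ross and Bagnell, 2010).

**Stable policy extraction.** Replacing the argmax by a more stable rule is not new. Karbasi et al. (2023) use a soft maximum, and Zhang et al. (2025) a tolerance with fixed tie-breaking, to make learned policies replicable. Our contribution is to show that a rule of this kind is optimal for regret under pointwise guarantees.

**Adaptive data analysis.** A trajectory acts as a sequence of adaptive queries to $\hat f$. The factor $K^j$ in our proofs is the likelihood ratio of the random-trajectory method (Kearns, Mansour, and Ng, 1999), used as in the description-length bounds of Dwork et al. (2015). Ignoring small differences to limit leakage resembles the Ladder of Blum and Hardt (2015). The correlation statistic in the proof of Theorem 4 is inspired by fingerprinting attacks (Hardt and Ullman, 2014).

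## 6 Proofs

Unadorned $\mathbb E$ and $\mathbb P$ refer jointly to the data and to the trajectory of the learned policy. We write $g_t=g(s_t,a_t)$. A term evaluated at an infinite stopping time is zero.

### 6.1 Preliminary Lemmas

**Lemma 10.** *Let a stationary policy $\hat\pi$ and a set $G\subseteq\mathcal S$ depend on the data. Suppose $\hat\pi(a\mid s)\le c\,\bar\pi(a\mid s)$ for all $s\in G$ and all $a$, where the constant $c$ and the policy $\bar\pi$ do not depend on the data. Let $\sigma=\min\{t:s_t\notin G\}$. For fixed measurable $u,\varphi\ge0$ and integers $t,j\ge0$,*
$$
\mathbb E\big[\mathbb I\{\sigma\ge t\}\,u(s_t)\,\varphi(\xi(s_{t+j}))\big]\le c^tK^j\,\mathbb E^{\bar\pi}[u(s_t)]\,\sup_s\mathbb E_{\mathcal D}\varphi(\xi(s)).
$$

*Proof.* Compare $\hat\pi$ with the policy that plays $\bar\pi$ for $t$ steps and then uniformly for $j$ steps. Fix the data. On $\{\sigma\ge t\}$, the likelihood ratio of the trajectory up to $s_{t+j}$ is at most $c^tK^j$. Under the comparison policy the trajectory is independent of the data, so we may integrate over the data first. ∎

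Taking $t=0$ gives, for any learned stationary policy and any fixed initial distribution,
$$
\mathbb E\,\varphi(\xi(s_j))\le K^j\sup_s\mathbb E_{\mathcal D}\varphi(\xi(s)).\tag{4}
$$
Since $\min\{1,x\}\le x^\lambda$ and $\gamma K^\lambda\le\sqrt\gamma$, we also have
$$
\sum_{j\ge0}\gamma^j\min\{1,K^jx\}\le\frac{x^\lambda}{1-\sqrt\gamma}\le2Hx^\lambda.\tag{5}
$$

Let $\pi^\circ$ be uniform over the optimal actions at each state. Call an action *allowed* if some policy in $\Pi$ plays it at that state.

**Lemma 11.** *Let $\Pi\in\{\Pi_{\rm all},\Pi^*\}$ and suppose $\sup_{\pi\in\Pi}d^\pi(\Delta\le y)\le m_y$. There is a function $W:\mathcal S\to[0,H]$ with $\int W\,d\mu\le Hm_y$ such that:*

1. *For any stationary policy $\pi$, if $\rho$ is the first time it plays an action that is not allowed, then*
$$
\mathbb E^\pi\Big[\sum_{t\le\rho}\gamma^t\mathbb I\{\Delta(s_t)\le y\}\,\Big|\,s_0=s\Big]\le W(s).
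$$
2. *For every $t$, we have $\gamma^t\mathbb E^{\pi^\circ}W(s_t)\le H\min\{\gamma^t,m_y\}$.*

*Proof.* Let $W$ be the bounded solution of the Bellman equation
$$
W(s)=\mathbb I\{\Delta(s)\le y\}+\gamma\max_{a\text{ allowed}}\int W\,dP(\cdot\mid s,a).
$$
It takes values in $[0,H]$. A maximizing selector is a policy $\pi\in\Pi$, so $\int W\,d\mu=Hd^\pi(\Delta\le y)\le Hm_y$.

The left side of claim 1 is the fixed point of the monotone contraction
$$
u\mapsto\mathbb I\{\Delta(s)\le y\}+\gamma\sum_{a\text{ allowed}}\pi(a\mid s)\int u\,dP(\cdot\mid s,a).
$$
This map sends $W$ to a function at most $W$, which proves claim 1. Under $\pi^\circ$, the process $\gamma^tW(s_t)$ is a supermartingale. Together with $W\le H$, this proves claim 2. ∎

### 6.2 Proofs for Section 2

*Proof of Theorem 1.* By (2), every action played by $\hat\pi_\tau$ satisfies
$$
g_t\le2\tau+\xi(s_t).\tag{6}
$$
If $\xi(s)\le\tau$ and $\Delta(s)\ge3\tau$, then optimal actions have $\hat g\le\tau$ and all others have $\hat g\ge2\tau$. At such states $\hat\pi_\tau=\pi^\circ$. Lemma 10 therefore applies with $c=1$, $\bar\pi=\pi^\circ$, and
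$$
\sigma=\min\{t:\Delta(s_t)<3\tau\text{ or }\xi(s_t)>\tau\}.
$$
Define
$$
E_1=\{\sigma<\infty,\ \Delta(s_\sigma)<3\tau\},\qquad E_2=\{\sigma<\infty,\ \xi(s_\sigma)>\tau\},
$$
$$
\rho=\min\{t:g_t>0\},\qquad \rho'=\min\{t:g_t>y\}.
$$
Then $\sigma\le\rho\le\rho'$, and no loss occurs outside $E_1\cup E_2$.

On $E_1$ we split the losses at size $4\tau$. If $g_t>4\tau$, then (6) gives $\xi(s_t)>2\tau$ and hence $g_t\le4(\xi(s_t)-\tau)$. On $E_2$ we split the trajectory at time $\rho'$. A loss before $\rho'$ is at most $y$, and its occurrence forces $\Delta(s_\rho)\le y$. Thus $\sum_t\gamma^tg_t\le T_1+T_2+T_3+T_4$, where
$$
\begin{aligned}
T_1&=4\tau\,\mathbb I_{E_1}\sum_{t\ge\sigma}\gamma^t\mathbb I\{0<g_t\le4\tau\},&
T_2&=4\,\mathbb I_{E_1}\sum_{t\ge\sigma}\gamma^t(\xi(s_t)-\tau)_+,\\
T_3&=yH\,\mathbb I_{E_2}\gamma^\rho\,\mathbb I\{\Delta(s_\rho)\le y\},&
T_4&=BH\gamma^{\rho'}.
\end{aligned}
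$$

**Bounding $T_1$.** Lemma 10 with $j=0$ and $\varphi=1$, followed by claim 1 of Lemma 11, gives
$$
\mathbb E[\gamma^\sigma\mathbb I_{E_1}]\le\sum_t\gamma^t\mathbb P^{\pi^\circ}(\Delta(s_t)<3\tau)\le Hm(3\tau).\tag{7}
$$
Hence $\mathbb ET_1\le4H^2\tau m(3\tau)$. If $\Pi=\Pi_{\rm all}$, we instead fix the data and apply claim 1 of Lemma 11 to $\hat\pi_\tau$, all of whose actions are allowed. This gives $\mathbb ET_1\le4H\tau m(4\tau)$.

**Bounding $T_2$.** Lemma 10 with $u=\mathbb I\{\Delta<3\tau\}$, together with (7), gives
$$
\mathbb E\big[\gamma^\sigma\mathbb I_{E_1}\mathbb I\{\xi(s_{\sigma+j})>z\}\big]\le Hm(3\tau)\min\{1,K^j\psi(z)\}.
$$
Multiply by $4\gamma^j$, sum over $j$ using (5), and integrate over $z>\tau$. The result is the second term of the theorem.

**Bounding $T_3$.** Take $W$ from Lemma 11 for the class $\Pi^*$, with $m_y=m(y)$. Given the data, the trajectory is a Markov chain and $\sigma$ is a stopping time. Applying claim 1 from time $\sigma$, then Lemma 10, and then claim 2 yields
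$$
\begin{aligned}
\mathbb ET_3&\le yH\,\mathbb E\big[\gamma^\sigma W(s_\sigma)\mathbb I\{\xi(s_\sigma)>\tau\}\big]\\
&\le yH\psi(\tau)\sum_t\gamma^t\mathbb E^{\pi^\circ}W(s_t)\\
&\le yH^2\psi(\tau)\sum_t\min\{\gamma^t,m(y)\}.
\end{aligned}
$$
At most $1+H\log_+(1/m(y))$ indices satisfy $\gamma^t>m(y)$, and the remaining terms sum to at most $Hm(y)$. The last sum is therefore at most $Hm(y)(2+\alpha\log_+(\delta_0/y))$.

**Bounding $T_4$.** By (6), $\xi(s_{\rho'})>y-2\tau\ge y/2$. By (4) and (5),
$$
\mathbb E\gamma^{\rho'}\le\sum_t\gamma^t\min\{1,K^t\psi(y/2)\}\le2H\psi(y/2)^\lambda.
$$
Adding the four bounds and using (1) completes the proof. ∎

*Proof of Corollary 2.* A union bound over actions gives
$$
\psi(z)\le KC\exp(-z^2/(4a_n^2))\qquad\text{for }z\ge2a_n.\tag{8}
$$
Let $\Lambda=(1+\alpha)\log(B/a_n)\ge1$. For $z\ge\tau$, the right side of (8) equals
$$
\Lambda^{-(3+\alpha)/2}(eH)^{-1/\lambda}\exp\big(-\ell_n(z^2/\tau^2-1)\big).
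$$
Since $\lambda\le1/2$ and $\lambda\ell_n\ge1$,
$$
\psi(\tau)\le H^{-2}\Lambda^{-(3+\alpha)/2},\qquad \psi(z)^\lambda\le H^{-1}e^{-z^2/\tau^2}\quad(z\ge\tau).
$$
Apply Theorem 1 with $y=4\tau\sqrt\Lambda$, and write $A=4\tau m(4\tau)$.

- The first term equals $H^kA$.
- The second is at most $HA$, since $\int_1^\infty e^{-u^2}du\le1/2$.
- The third is at most $2HA$, since $ym(y)=\Lambda^{(1+\alpha)/2}A$ and $2+\alpha\log_+(\delta_0/y)\le2\Lambda$.
- The fourth is at most $2BHe^{-\Lambda}\le2Ha_nm(a_n)\le HA$, since $B\ge\delta_0$.

The total is at most $5H^kA$. ∎

*Proof of Corollary 3.* Lemma 11 applies with $m_y=0$ for every $y<\delta_0$. The middle expression in (7) therefore vanishes, and $E_1$ has probability zero. Lemma 10 gives $\mathbb E\gamma^\sigma\le H\psi(\tau)$. The regret is at most $BH\,\mathbb E\gamma^\sigma$, and (8) finishes the proof. ∎

In all our lower bounds, rewards are nonpositive and every state has an action with reward zero. Hence $V^*=0$ and $Q^*=r$. We specify the law of $\hat f$ directly, and it always has finite support. Such an estimate can be realized as a fixed statistic of iid transitions. Add an unreachable absorbing state that carries the sampling distribution, and let its reward be a random sign times a positive code for a draw of $\hat f$. The estimator decodes the first observed reward and reports zero at the added state.

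*Proof of Theorem 4.* We use actions $\pm1$, and any further actions duplicate $-1$. Let $h=1$ if $k=1$, and $h=\lceil H/2\rceil$ if $k=2$. In both cases $\gamma^{h-1}\ge1-(h-1)/H\ge1/2$. Set
$$
J=\Big\lceil\sqrt{\log(1/a_n)}\Big\rceil,\qquad q=\frac{16}{\sqrt J},\qquad \epsilon=a_n\sqrt{\log(1/q)},\qquad v=\frac{Hm(\epsilon)}2.
$$
For small $a_n$, we have $q<1$, $\epsilon\le B$, $v\le\gamma^{Jh}$, and $\epsilon\ge\frac13a_n\sqrt{\log\log(1/a_n)}$.

**Dynamics and reward patterns.** The state is the word of actions played so far, and the process is absorbed after $(J+1)h$ actions. Divide time into blocks $b=0,\dots,J$ of length $h$.

For $\theta\in\{\pm1\}^h$, *pattern $\theta$* is the following reward function on a block with actions $u_1,\dots,u_h$. Action $u_i$ pays $-\epsilon$ if both $u_1\ne\theta_1$ and $u_i\ne\theta_i$, and it pays zero otherwise. The undiscounted loss in the block is $h\epsilon D(u,\theta)$, where
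$$
D(u,\theta)=\mathbb I\{u_1\ne\theta_1\}\,\frac1h\sum_{i=1}^h\mathbb I\{u_i\ne\theta_i\}\in[0,1].
$$
For fixed $u$ and uniform $\theta$, we have $\mathbb E D(u,\theta)\ge1/4$.

**The estimate.** Draw the following independently:

- for each $b<J$, a variable $I_b\sim\mathrm{Bernoulli}(q)$ and a uniform $\theta_b\in\{\pm1\}^h$;
- for each word $x=(x_0,\dots,x_{J-1})$ consisting of $J$ blocks, a uniform $\zeta_x\in\{\pm1\}^h$.

Call $x$ *flagged* if
$$
Z(x):=\sum_{b<J}I_bD(x_b,\theta_b)\le qJ/8.
$$
On block $b<J$, let $\hat f$ be pattern $\theta_b$ if $I_b=1$, and zero otherwise. On the final block following $x$, let $\hat f$ be pattern $\zeta_x$ if $x$ is not flagged, and zero otherwise.

Fix $x$. Any $J-1$ summands of $Z(x)$ have total mean at least $q(J-1)/4\ge3qJ/16$ and total variance at most $qJ$. By Chebyshev's inequality,
$$
\mathbb P(x\text{ is flagged})\le\frac{256}{qJ}=q.\tag{9}
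$$
Because the omitted summand is nonnegative, (9) remains true conditionally on $\zeta$ and on any one pair $(I_b,\theta_b)$.

**The instances.** There are two kinds. In each, the initial mass not placed at the root is placed at the absorbing state.

- In $M_J(\zeta)$, the final block following $x$ has reward pattern $\zeta_x$, and all other rewards vanish. The root has initial mass $v\gamma^{-Jh}$. The estimate has its conditional law given $\zeta$.
- In $M_b(\zeta,\theta)$, for $b<J$, the final block is as above and block $b$ has reward pattern $\theta$. The root has initial mass $v\gamma^{-bh}$. The estimate has its conditional law given $\zeta$, $I_b=1$, and $\theta_b=\theta$.

In every instance, the error at a fixed pair is at most $\epsilon$. It is nonzero with probability at most $q=\exp(-\epsilon^2/a_n^2)$, by the law of the $I_b$ and by (9). Thus Condition 2 holds with $C=1$.

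The margin is either $\epsilon$ or $\infty$. An optimal policy meets margin $\epsilon$ only at the first step of a rewarded block, and if $h=1$ the same is true of every policy. There are at most two rewarded blocks, so these states have occupancy at most $2v/H=m(\epsilon)$. Thus Condition 1 holds.

**A rule with small regret reaches flagged words.** Let $R$ be the largest regret of the rule on these instances, and put $c=2R/(vh\epsilon)$. Draw $\hat f$ from its unconditional law and run the resulting policy from the root. Denote its action blocks by $X_0,\dots,X_J$, and let $X=(X_0,\dots,X_{J-1})$. Given $\hat f$, the law of this run is the same in all instances.

Averaging the regret in $M_b(\zeta,\theta)$ over $(\zeta,\theta)$, and in $M_J(\zeta)$ over $\zeta$, and using $\gamma^{h-1}\ge1/2$, gives
$$
\mathbb E[D(X_b,\theta_b)\mid I_b=1]\le c\quad(b<J),\qquad \mathbb E D(X_J,\zeta_X)\le c.
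$$
The first inequality implies $\mathbb EZ(X)\le qJc$. By Markov's inequality, $X$ is flagged with probability at least $1-8c$.

Now condition on all pairs $(I_b,\theta_b)$ and on the $\zeta_x$ for unflagged $x$. These determine $\hat f$, so the run is independent of the remaining $\zeta_x$, which are uniform. Therefore
$$
c\ge\mathbb E D(X_J,\zeta_X)\ge(1-8c)/4.
$$
It follows that $c\ge1/12$, and so $R\ge vh\epsilon/24\ge H^k\epsilon\,m(\epsilon)/96$. ∎

### 6.3 Proofs for Section 3

By (2), the greedy policy satisfies $g_t\le\xi(s_t)$, and it can err at $s$ only if $\Delta(s)\le\xi(s)$.

*Proof of Theorem 5.* Split (1) according to whether $g_t\le x$. Condition 1, (4), and (5) give
$$
R(\pi_{\hat f})\le Hx\,m(x)+2BH\psi(x)^\lambda.
$$
Let $x$ be the quantity raised to the power $1+\alpha$ in the statement. By (8), $\psi(x)^\lambda\le(a_n/B)^{1+\alpha}$. The second term is then at most $2Ha_nm(a_n)\le Hxm(x)$. If $\gamma\ge1/2$, then $\lambda=\kappa/2$, which gives the comparison with (3). ∎

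*Proof of Theorem 6.* Write $\hat\pi=\pi_{\hat f}$, and let $\|\cdot\|_p$ be the $L_p$ norm over the data. Condition 3 gives
$$
\|\xi(s)\|_p\le\epsilon:=2K^{1/p}a_n.\tag{10}
$$
In each case we find a data-dependent policy $\tilde\pi\in\Pi$ and function $U\ge0$ such that
$$
V^*-V^{\hat\pi}\le H\int U\,\mathbb I\{\Delta\le\xi\}\,d d^{\tilde\pi},\qquad \sup_s\|U(s)\|_p\le\Gamma\epsilon.\tag{11}
$$

In case 1, take $\tilde\pi=\hat\pi$ and $U=\xi$.

In case 2, let $\tilde\pi$ agree with $\hat\pi$ wherever $\hat\pi$ is optimal, and with a fixed optimal policy elsewhere. Take $U(s)=V^*(s)-V^{\hat\pi}(s)$. The two policies generate the same states up to and including the time $\rho$ of the first mistake of $\hat\pi$. Given the data, the regret equals the expectation of $\gamma^\rho U(s_\rho)$. This gives the first part of (11). For the second, apply (1) and (4) with initial state $s$, and use the inequalities of Jensen and Minkowski:
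$$
\|U(s)\|_p\le\sum_j\gamma^j\big(\mathbb E[\xi(s_j)^p\mid s_0=s]\big)^{1/p}\le\sum_j\gamma^jK^{j/p}\epsilon=\Gamma\epsilon.
$$

Now split the integral in (11) at $\Delta=x:=N^{1/p}\epsilon$. For small margins, apply Hölder's inequality under the joint law of the data and $s\sim d^{\tilde\pi}$. Using Condition 4 for the first factor and Condition 1 for the second,
$$
\mathbb E_{\mathcal D}\int_{\Delta\le x}U\,dd^{\tilde\pi}\le\big(Nm(x)\Gamma^p\epsilon^p\big)^{1/p}m(x)^{1-1/p}=\Gamma x\,m(x).
$$

For large margins, replace $d^{\tilde\pi}$ by the fixed measure $\nu$. The inequalities of Hölder and Markov give $\mathbb E_{\mathcal D}[U(s)\mathbb I\{\xi(s)\ge\Delta(s)\}]\le\Gamma\epsilon^p\Delta(s)^{1-p}$. Moreover,
$$
\int_{\Delta>x}\Delta^{1-p}\,d\nu\le\int_x^\infty(p-1)z^{-p}Nm(z)\,dz=\frac{p-1}{p-1-\alpha}Nx^{1-p}m(x).
$$
Since $N\epsilon^p=x^p$, large margins contribute at most $\frac{p-1}{p-1-\alpha}\Gamma xm(x)$. Adding the two parts proves the theorem. ∎

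*Proof of Corollary 7.* For $p\ge2$, integrating Condition 2 gives
$$
\mathbb E_{\mathcal D}|\hat f(s,a)-Q^*(s,a)|^p\le a_n^p\big(1+C(p/2)^{p/2}\big)\le C(\sqrt p\,a_n)^p.
$$
Apply Theorem 6 with error scale $C^{1/p}\sqrt p\,a_n$ and $p=2+2\alpha+\log(NKC)+2(k-1)/\kappa$. Then $(NKC)^{1/p}\le e$, and the leading fraction is at most $4$. If $k=2$, then $\gamma K^{1/p}\le\sqrt\gamma$, so $\Gamma\le2H$. ∎

*Proof of Lemma 8.* In the first case, every policy in $\Pi^*$ has occupancy $d^{\pi^*}$, which serves as $\nu$.

In the second case, each $d^\pi$ lies in the span of $\mu,\nu_1,\dots,\nu_d$. The occupancies of policies in $\Pi$ thus form a bounded set spanning a space of dimension $d'\le d+1$. Following the barycentric spanner construction of Awerbuch and Kleinberg (2008), choose $\pi_1,\dots,\pi_{d'}\in\Pi$ whose occupancies have absolute determinant at least half the supremum over such choices. By Cramer's rule, each $d^\pi$ equals $\sum_ic_id^{\pi_i}$ with $|c_i|\le2$. Take $\nu=2\sum_id^{\pi_i}$. ∎

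### 6.4 Proof for Section 4

*Proof of Theorem 9.* Since $\gamma K^{1/p}>1$, the terms of the following series grow geometrically until the minimum equals $B$, and decay geometrically afterwards. Hence, for $0<x\le B$,
$$
\sum_{j\ge0}\gamma^j\min\{B,xK^{j/p}\}=O(x^{p\kappa}).\tag{12}
$$
Let $\epsilon$ be as in (10).

**Claim 1.** By (4), the greedy policy has $\mathbb Eg_j\le\min\{B,\epsilon K^{j/p}\}$, so (12) gives the upper bound. For the lower bound, use the tree of Section 1.4 with $\delta=B$, $\mu_0=1$, and $T=\lceil p\log_K(2B/a_n)\rceil$. Condition 3 holds because $K^{-T}(2B)^p\le a_n^p$, and Condition 1 holds because $B\ge\delta_0$. The regret is $B\gamma^T\ge\gamma B(a_n/(2B))^{p\kappa}$.

**Claim 2.** Put $\eta=1/(4KH)$ and define the fixed policy $\bar\pi(a\mid s)\propto w(g(s,a))+\eta$. If $\xi(s)\le\eta\tau$, then $|w(\hat g(s,a))-w(g(s,a))|\le\eta$ for all $a$. Since $\sum_aw(\hat g(s,a))\ge1$, it follows that
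$$
\hat\pi_\tau(a\mid s)\le c\,\bar\pi(a\mid s),\qquad c=1+2K\eta.
$$
Here $\gamma c\le1-1/(2H)$. Let $\sigma'=\min\{t:\xi(s_t)>\eta\tau\}$ and $u=(\epsilon/(\eta\tau))^p$. Lemma 10 and Markov's inequality give
$$
\mathbb E\gamma^{\sigma'}\le2Hu,\qquad \mathbb E\big[\gamma^{\sigma'}\xi(s_{\sigma'+j})^p\big]\le2HK^j\epsilon^p.
$$
Hölder's inequality then gives $\mathbb E[\gamma^{\sigma'}\xi(s_{\sigma'+j})]\le2Hu\,\eta\tau K^{j/p}$. By (6) and (12),
$$
\mathbb E\sum_{t\ge\sigma'}\gamma^tg_t\le2Hu\sum_j\gamma^j\min\{B,3\tau K^{j/p}\}=O(a_n^p\tau^{p\kappa-p}).
$$

Before time $\sigma'$, each loss is at most $3\tau$. In the notation of the proof of Theorem 1, such a loss requires $\sigma<\sigma'$, which implies $E_1$. By (7), these losses contribute at most $3H^2\tau m(3\tau)$. The regret is therefore $O(\tau^{1+\alpha}+a_n^p\tau^{p\kappa-p})$, and both terms equal $a_n^\beta$ at the stated $\tau$.

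**Claim 3.** Let $\tau=a_n^{\beta/(1+\alpha)}$ and $q=(a_n/\tau)^p$. For small $a_n$, we have $a_n\le\tau<\delta_0$. Use the dynamics of the $K$-ary tree with depth $T=\lceil p\log_K(B/\tau)\rceil$.

Given an action $\zeta_x$ for each leaf $x$, let $r_\zeta(x,a)=-B\,\mathbb I\{a\ne\zeta_x\}$ at leaves, and let $r_\zeta=0$ elsewhere. For a leaf $\omega$, define $f_{\omega,\zeta}$ by changing $r_\zeta$ along the path to $\omega$. At depth $t<T$, actions that leave the path receive $-\tau\gamma^{-t}$. At $\omega$, all actions receive zero. For $t<T$, we have $\tau\gamma^{-t}\le\tau(B/\tau)^{p\kappa}\le B$.

Consider two kinds of instances.

- In $M(\omega,\zeta)$, the reward and the estimate both equal $f_{\omega,\zeta}$, and $\mu_0=m(\tau)$. All margins are at least $\tau$, so Conditions 1 and 3 hold.
- In $M(\zeta)$, the reward is $r_\zeta$ and $\mu_0=1$, so Condition 1 holds. With probability $1-q$ the estimate is exact. Otherwise it equals $f_{\omega,\zeta}$ for a uniform $\omega$. The $p$-th error moment is at most $qK^{-t}\tau^p\gamma^{-tp}=a_n^pK^{-t(1-p\kappa)}$ at depth $t<T$, and at most $qK^{-T}B^p\le a_n^p$ at a leaf. Thus Condition 3 holds.

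Let $z$ be the probability that the policy extracted from $f_{\omega,\zeta}$ walks from the root to $\omega$, averaged over uniform $\omega$ and $\zeta$.

In $M(\omega,\zeta)$, leaving the path has discounted cost $\tau$. The average regret over these instances is therefore at least $(1-z)\tau m(\tau)$.

The function $f_{\omega,\zeta}$ does not depend on $\zeta_\omega$, so a policy that reaches $\omega$ errs there with probability at least $1/2$. The average regret over the instances $M(\zeta)$ is therefore at least $zq\gamma^TB/2$.

Finally, $\gamma^T\ge\gamma(\tau/B)^{p\kappa}$ and $q\tau^{p\kappa}=\tau^{1+\alpha}=a_n^\beta$. Whatever the value of $z$, one of the two averages is $\Omega(a_n^\beta)$. ∎

## 7 Concluding Remarks

We determined the regret that a pointwise sub-Gaussian guarantee on $Q^*$ can deliver under a margin condition. The exponent $1+\alpha$ is attainable with a margin for optimal policies alone. In general it comes with an unavoidable iterated logarithm, and the greedy policy falls short of this rate. With an envelope, the greedy policy has no logarithmic loss and needs only finitely many moments.

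Our lower bounds concern rules that see the data only through $\hat f$, so a particular estimator may do better. They are sharp as $a_n\to0$ with the other parameters fixed. We do not claim that the term $(1+\log H)/\lambda$ in $\ell_n$ is optimal, and it dominates at practical sample sizes. The choice of $\tau$ also requires a bound on $a_n$. Adapting to an unknown $a_n$, and finding the optimal exponent for $p\kappa\ge1$ without an envelope, remain open.
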